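# Anchored Routing Trees Can Collapse Under Top-K Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

BRANCH-MoE places $E=2^D$ experts at the leaves of a soft binary tree and centers each gate on the traffic that reaches it. For linear gates and log-concave inputs, this guarantees every expert a positive share of the soft routing mass. We show that the same hypotheses allow almost total collapse of the top-$K$ assignments. For every log-concave input density and every fixed $K$, there are exactly anchored linear trees that select one fixed set of $K$ experts with probability tending to one as $D\to\infty$. By contrast, a linear router centered at the global input mean, whether flat or hierarchical, selects no set with probability above $1-1/\mathrm e$.

For $K\le E^{1/4}$, we determine in two regimes how few tokens can escape the fixed set, up to absolute constants in the exponent. The answer is $D^{-\Theta(n)}$ for the uniform law on any convex body in $\mathbb R^n$, once $D$ exceeds a fixed polynomial in $n$. It is $E^{-\Theta(1)}$ for Gaussian inputs when $D$ is large and $n\ge D$. The constructions use adversarial weights and large depth. They limit what anchoring can guarantee and do not describe what training produces.

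## 1 Introduction

A sparse mixture-of-experts layer evaluates only the $K$ experts that its router ranks highest. If nearly all tokens choose the same $K$ experts, the rest of the layer is wasted. Fu, Javanmard, Bateni and Mirrokni [1] address this with BRANCH-MoE, a routing tree in which each node subtracts the mean score of its own incoming traffic. For linear scores, exact anchors and log-concave inputs, they prove that each child receives at least a $1/(2\mathrm e)$ fraction of its parent's soft mass.

**Limitations of the soft-mass guarantee.** The authors of [1] note that their bound does not formally control top-$K$ execution, although they expect anchoring to help there too. The weakest useful guarantee would be that some constant fraction of tokens avoids the most popular expert set. It would allow most experts to be dead and exclude only total collapse. It also seems likely to hold, since every gate cuts through the middle of its traffic.

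We prove that this guarantee fails for every log-concave input density. The cause is arrival weighting itself. Along one path, the arrival law can be moved into a tail of the input law while the path becomes the preferred route of almost every token.

**Our contributions.** Let $\delta(\mu,D,K)$ be the infimum, over exactly anchored linear trees, of the probability that a token from $\mu$ does not select the most popular $K$-set. Put $L=D-\lceil\log_2K\rceil$. Throughout, $c,C>0$ denote absolute constants.

1. **Collapse for every input law.** For every log-concave density on $\mathbb R^n$, we have $\delta\le L^{-cn}$ once $L\ge(2n)^C$ (Theorem 4.4).
2. **Faster collapse for Gaussian inputs.** For the standard Gaussian on $\mathbb R^n$, we have $\delta\le\exp(-c\min\{n,L\})$ once $\min\{n,L\}\ge C$ (Theorem 4.5).
3. **Lower bounds of the same form.** Let $D\ge24$ and $K\le E^{1/4}$. Then $\delta\ge1/(44E)$ for every log-concave density, and $\delta\ge D^{-n}/24$ for the uniform law on any convex body (Theorem 4.6).

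## 2 Background and Related Work

We begin with the facts about log-concave densities that we use. Marginals of such densities are log-concave. The following are in Lovász and Vempala [2, Section 5]. The first is a form of Grünbaum's inequality [3].

- **(F1)** If a real variable $Y$ has a log-concave density, then $\mathbb P(Y>\mathbb EY)\ge1/\mathrm e$.
- **(F2)** If $Y$ also has mean $0$ and variance $1$, its density satisfies $\varphi\le1$ and $\varphi(0)\ge1/8$.
- **(F3)** If $X\in\mathbb R^n$ has a log-concave density $f$, mean $0$ and identity covariance, then $f\le2^{8n}n^{n/2}$ and $\mathbb P(|X|>t\sqrt n)\le\mathrm e^{1-t}$.

The closest work is [1]. Its Section 4.2 deduces from (F1) the following statement, in the notation of our Section 3.

- **(F4)** In an anchored tree, every arrival law is log-concave, and each child receives at least a $1/(2\mathrm e)$ fraction of its parent's soft mass.

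For flat routers, Liu et al. [4] study the gap between soft mass and hard load. They find the exact infimum of the Switch balancing loss and show that it is approached with about half the experts unused. They also note that nearly tied, unconstrained gates can send every token to one expert. Global centering excludes that example (Proposition 4.1), so a different mechanism is needed here.

Grivas et al. [5] study classes that a low-rank softmax never ranks first. That concerns the smallest load, whereas we study the largest. Sedghi et al. [6] attribute imbalance in tree-structured layers to drift of the mean logit. In our trees, every arrival-weighted mean logit is exactly zero. We know of no earlier construction of total collapse under this constraint.

Two of our ingredients are familiar. Locally normalized models favor paths through low-entropy decisions, an effect known as label bias [7]. We use it when we make all competing subtrees nearly uniform. We also move arrival laws by exponential tilting, the standard change of measure in large deviations. The new step shows that anchored gates can accumulate routing mass while changing the shape of the arrival law only in a tail.

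## 3 Architecture: Anchored Routing Trees

### 3.1 Arrival-weighted anchoring

Let $X\sim\mu$, where $\mu$ has a log-concave density on $\mathbb R^n$. Consider a complete binary tree of depth $D$ with $E=2^D$ leaves. Each node $u$ has a mask $m_u(x)$, and the root has mask $1$. The soft mass and the arrival law of $u$ are
$$q_u=\mathbb E\,m_u(X),\qquad \mathcal D_u(dx)=m_u(x)\,\mu(dx)/q_u .$$
We write $\mathbb E_u$ and $\mathbb P_u$ for expectation and probability under $\mathcal D_u$. Each internal node has a **nonzero** weight vector $W_u$ and the score
$$z_u(x)=W_u^\top(x-\mathbb E_uX).$$
Its children have masks $m_u\sigma(z_u)$ and $m_u\sigma(-z_u)$, where $\sigma(z)=1/(1+\mathrm e^{-z})$.

We call this an *anchored tree*. It is the linear router of [1] with exact population anchors. An anchored tree for a surjective affine image of $X$ gives one for $X$ with the same routing. In one dimension a score has the form $s(x-a)$, with *slope* $s$ and *anchor* $a$.

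### 3.2 Expert execution

For $1\le K<E$, let $\mathcal S_K(x)$ consist of the $K$ leaves with the largest masks, with ties broken by any measurable rule. The *escape probability* of a router is
$$\min_{|S|=K}\mathbb P\bigl(\mathcal S_K(X)\ne S\bigr).$$
Thus $\delta(\mu,D,K)$ is the infimum of the escape probability over anchored trees of depth $D$.

## 4 Theoretical Analysis

We first treat global centering as a baseline. We then reduce collapse to the construction of a single path, and finally bound how complete the collapse can be. Appendix A contains the proofs.

### 4.1 Centering at the global mean

**Proposition 4.1 (Global centering prevents total collapse).** For every log-concave density, each of the following routers has escape probability at least $1/\mathrm e$:

- a flat router with logits $W_e^\top(x-\mathbb EX)$ and distinct vectors $W_e$;
- a tree with scores $W_u^\top(x-\mathbb EX)$ and nonzero vectors $W_u$.

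Arrival weighting breaks this bound already for $E=16$ and $K=4$, the sizes used in [1]. Let $X$ be exponential with mean $1$, and give the root slope $1/2$. The child with mask $\sigma((x-1)/2)$ has arrival mean $a>1$. Give this child a very large negative slope, and make all other slopes tiny.

For $0\le x\le a-\varepsilon$, four fixed leaves then have masks close to $\sigma((x-1)/2)/4$. Their nearest competitors have masks close to $\sigma((1-x)/2)/8$. The ratio is $2\mathrm e^{(x-1)/2}>1$, so the escape probability is at most $\mathrm e^{-a+\varepsilon}$. This is below $1/\mathrm e$ for small $\varepsilon$.

### 4.2 Winning paths

An *anchored path* is a sequence of anchored gates leading from the root to a node $v$. We orient its scores so that the path takes the branch $\sigma(z_j)$ at gate $j$. Let $\pi_j$ be the fraction of soft mass that this branch receives. For a node $u$ at depth $d$, define
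$$G_u(x)=\log\bigl(2^dm_u(x)\bigr),\qquad H_u=\log\mathbb E\,\mathrm e^{G_u(X)} .$$
These compare the mask and the soft mass of $u$ with a uniform share. For $u$ on the path, summing over the gates above $u$ gives
$$G_u=\sum_j\log\bigl(2\sigma(z_j)\bigr),\qquad H_u=\sum_j\log(2\pi_j).\tag{1}$$

A *side node* is a child of a path node other than $v$ that does not lie on the path. The path *wins on* a compact set $J$ if

- **(W1)** $G_v>G_{v'}$ on $J$ for every side node $v'$, and
- **(W2)** some linear functional $y$ satisfies $\max_Jy<\mathbb E_v\,y(X)$.

**Lemma 4.2 (Completion).** Suppose an anchored path of length at most $L=D-\lceil\log_2K\rceil$ wins on $J$. Then it extends to an anchored tree of depth $D$ whose $K$ heaviest leaves, and their order, are the same for all $x\in J$.

**Proposition 4.3 (A winning path in one dimension).** Let $M$ be an integer larger than an absolute constant, and put $J=[-M,0]$. Let $\mu$ have a log-concave density $f$ on $\mathbb R$. Suppose that $\mu(J)\ge0.9$, that the mean of $\mu$ lies in $J$, and that $\log f$ is finite and $M$-Lipschitz on $[0,5]$.

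Then an anchored path of length at most $M^{20}$ wins on $J$. Its endpoint satisfies $G_v\ge1$ on $J$. In absolute value, its slopes are at most $M^5$ and its anchors are at most $CM$.

**Interpretation.** A long run of nearly flat gates tilts the arrival law exponentially, while each gate passes almost exactly half its mass. We use such runs to press the arrival law against a sharp cutoff outside $J$, where it becomes nearly exponential. A steep gate at its mean then gives about $1-1/\mathrm e$ of the mass to the outer child and $1/\mathrm e$ to the inner child.

The path follows the outer child. Since $\sigma(z)\mathrm e^{-z}=\sigma(-z)$, another tilt converts its arrival law into that of the inner child. The path thus obtains the shape of the inner child with the mass of the outer one. Each such round moves the cutoff only slightly and multiplies $\mathrm e^{H}$ by about $2(1-1/\mathrm e)>1$. The accumulated surplus lets the path win on all of $J$, although its arrival mean stays outside $J$.

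### 4.3 Collapse of top-K execution

**Theorem 4.4 (Collapse for every log-concave law).** Let $\mu$ have a log-concave density on $\mathbb R^n$, and suppose $L=D-\lceil\log_2K\rceil\ge(2n)^C$. Then some anchored tree of depth $D$ has escape probability at most $L^{-cn}$.

Applying the theorem to one coordinate gives $\delta(\mu,D,K)\le L^{-c}$ for all $L\ge2^C$, in every dimension. In particular, $\delta\to0$ as $D\to\infty$ for fixed $K$, uniformly over log-concave densities.

For Gaussian inputs, the surplus can be collected from independent coordinates, at a constant number of gates per coordinate.

**Theorem 4.5 (Gaussian collapse).** Let $\mu$ be the standard Gaussian on $\mathbb R^n$, and suppose $\min\{n,L\}\ge C$. Then some anchored tree of depth $D$ has escape probability at most $\exp(-c\min\{n,L\})$.

**Implication for BRANCH-MoE.** These trees satisfy every hypothesis of the anti-collapse result in [1], with zero anchor error. Let $\varepsilon$ be the escape probability of such a tree. Before any capacity limit is applied, $K$ experts are each selected with probability at least $1-\varepsilon$. The load coefficient of variation therefore satisfies
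$$\mathrm{CV}^2\ge(1-\varepsilon)^2E/K-1,$$
while no router can exceed $E/K-1$.

The comparisons in both constructions are strict on a compact set, and anchors depend continuously on the weights. Hence the collapse does not rely on tie-breaking, and it survives sufficiently small perturbations of the weights and anchors.

### 4.4 Lower bounds on the escape probability

**Theorem 4.6 (What anchoring does guarantee).** Let $D\ge24$ and $K\le E^{1/4}$. For every log-concave density,
$$\delta(\mu,D,K)\ge\frac1{44E}.$$
If $\mu$ is uniform on a convex body in $\mathbb R^n$, then also
$$\delta(\mu,D,K)\ge\frac{D^{-n}}{24}.$$

These hypotheses imply $L\ge D/2$, so the three theorems combine as follows.

**Corollary 4.7 (Worst-case rates).** Let $K\le E^{1/4}$. The implied constants below are absolute.

1. If $\mu$ is uniform on any convex body in $\mathbb R^n$ and $D\ge(2n)^C$, then $\delta(\mu,D,K)=D^{-\Theta(n)}$.
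2. If $\mu$ is the standard Gaussian on $\mathbb R^n$ and $n\ge D\ge C$, then $\delta(\mu,D,K)=E^{-\Theta(1)}$.

**Conclusion and limitations.** No choice of log-concave input density makes arrival-weighted anchoring a depth-independent safeguard against total collapse. A guarantee of that kind must restrict the weights, use the training dynamics, or change the anchoring or selection rule.

Our trees are adversarial, and their gates off the winning path are nearly flat. The depths required by the proofs are far beyond practical ones. For $E=16$ we give only the modest example of Section 4.1. We have not found the exact constants in the exponents, or the rate for general convex bodies when $D$ is comparable to $n$.

## Appendix A. Proofs

We repeatedly use
$$\log\bigl(2\sigma(z)\bigr)=\frac z2-\log\cosh\frac z2,\qquad 0\le\log\cosh\frac z2\le\frac{z^2}8,\qquad\bigl|\log\bigl(2\sigma(z)\bigr)\bigr|\le|z|.\tag{2}$$

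### Proof of Proposition 4.1

Fix a $K$-set $S$. For the flat router, choose $e\in S$ and $e'\notin S$. By (F1), the logit of $e'$ exceeds that of $e$ with probability at least $1/\mathrm e$. On that event $\mathcal S_K\ne S$.

In any routing tree, choose a deepest node $u$ that has descendant leaves both inside and outside $S$. All leaves below one child of $u$ lie in $S$, and none below the other do. Orient $z_u$ toward the first child. The two subtrees have equally many leaves, and the mask of a node is the sum of its leaf masks. Hence
$$z_u(x)<0\quad\Longrightarrow\quad\mathcal S_K(x)\ne S.\tag{3}$$
Under global centering, (F1) gives $\mathbb P(z_u(X)<0)\ge1/\mathrm e$. ∎

### Proof of Lemma 4.2

Let $y$ be as in (W2), identified with its nonzero coefficient vector. Give every internal node in a side subtree the weight $\varepsilon y$. In the subtree rooted at $v$, give each internal node at distance $i\ge0$ from $v$ the weight $-\varepsilon^{i+1}y$.

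Let $\varepsilon\to0$. By dominated convergence and induction on depth, each new arrival mean tends to the arrival mean at the root of its subtree. So all new scores tend to zero uniformly on $J$. For each leaf $e$, the function $G_e$ therefore tends uniformly on $J$ to $G_v$ or to some $G_{v'}$, according to the subtree containing $e$. By (W1) and compactness, for small $\varepsilon$ every leaf below $v$ is heavier than every other leaf throughout $J$. There are at least $2^{D-L}\ge K$ such leaves.

By (W2), there are constants $0<b<B$, independent of small $\varepsilon$, such that each score at distance $i$ below $v$ lies in $[b\varepsilon^{i+1},B\varepsilon^{i+1}]$ on $J$. If two leaves separate at such a node, the logarithm of their mask ratio is that score, up to sign, plus $O(\varepsilon^{i+2})$. For small $\varepsilon$, their order is thus strict and constant on $J$. ∎

### Proof of Proposition 4.3

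All implied constants are absolute, and $M$ is assumed large. Put
$$\ell=\log f,\qquad N=M^3,\qquad\lambda=M^4,\qquad\Lambda=M^5,\qquad w=M^{-11}.$$
We use an elementary tail bound and its mirror image.

**(T)** If a concave log-density is finite at $p$ and has left derivative at least $1$ there, then $\mathbb P(X<p-t)\le\mathrm e^{-t}$ for $t\ge0$. In particular, $\mathbb EX\ge p-1$.

Indeed, the conditional density of $p-X$ given $X\le p$, divided by $\mathrm e^{-t}$, is nonincreasing in $t$.

**Construction.** Call a gate *flat* if its slope has absolute value at most $w$, and *steep* if its slope is $\pm\Lambda$. By (1) and (2), at every node $u$ of a path made of such gates,
$$G_u(x)=A_u+\theta x-\rho(x)-\sum_i\log\bigl(1+\mathrm e^{\Lambda(x-a_i)}\bigr),\qquad\rho(x)=\sum_j\log\cosh\frac{s_j(x-b_j)}2 .\tag{4}$$
Here $A_u$ is a constant, the $a_i$ are the anchors of the steep gates above $u$, and $s_j,b_j$ are the slopes and anchors of the flat gates above $u$. The *tilt* $\theta$ starts at $0$. A flat gate adds $s_j/2$ to it. A steep gate adds $\Lambda$ if its slope is positive, and nothing otherwise.

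The path has five stages. Each run of flat gates uses slopes of absolute value $w$, except that the last slope may be reduced to meet the target exactly.

1. Use positive flat gates until the arrival mean equals $3$.
2. Use one gate of slope $-\Lambda$. Its anchor is $a_0=3$.
3. Use positive flat gates until $\theta=\lambda$.
4. Repeat $N$ times: use one gate of slope $+\Lambda$, then negative flat gates until $\theta=\lambda$ again.
5. Use negative flat gates until $\theta=2M$. Call the endpoint $v$.

**Step 1: Stage 1 ends with $\theta\le M+3$.** A gate with positive slope reweights the arrival law by an increasing function, so it increases that law stochastically. The anchors in Stage 1 therefore lie in $[-M,3]$. While $\theta\le M+3$,
$$|\rho'(5)|\le\sum_js_j^2(M+5)/4\le1.$$
Once $\theta\ge M+2$, the arrival log-density would have left derivative at least $\theta-1-M\ge1$ at $5$. By (T), its mean would be at least $4$. The mean is continuous in the last slope, so it reaches $3$ by then.

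Consequently the flat gates of the whole path satisfy
$$\sum_j|s_j|\le4\lambda+2N\Lambda\le3M^8,\qquad\sum_js_j^2\le3M^{-3}.\tag{5}$$
The path has length at most $3M^{19}+2N+4\le M^{20}$.

**Step 2: two invariants.** We prove the following by induction along the path, for an absolute constant $C_0$.

- **(I1)** Every path node satisfies $\mathbb E_uX^2\le C_0^2M^2$.
- **(I2)** The steep anchors satisfy $a_k-2/\lambda\le a_{k+1}\le a_k$. Every steep gate of Stage 4 passes a fraction at least $0.6$ of its mass.

Assume both hold for the gates above the current node $u$. Then $|b_j|\le C_0M$. Also $a_i\in[5/2,3]$, since $2N/\lambda=2/M$. By (2) and (5),
$$\rho=O(1/M),\qquad|\rho'|=O(1/M^2)\qquad\text{on }[-M,5].\tag{6}$$
For $x\le2$, the sum over steep gates in (4) and its derivative are at most $(N+1)\Lambda\mathrm e^{-\Lambda/2}$. Hence
$$A_u+\theta x-1\le G_u(x)\le A_u+\theta x,\qquad G_u'(x)\ge\theta-1\qquad\text{on }[-M,2].\tag{7}$$
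The upper bound on $G_u$ holds on all of $\mathbb R$.

If $\theta\ge2M$, the arrival log-density has left derivative at least $M-1$ at $2$. By (T),
$$\mathbb P_u(X<2-t)\le\mathrm e^{-t},\qquad\mathbb E_uX\ge1.\tag{8}$$

After Stage 2, let $r\ge1$ be the number of steep gates above $u$. The right derivative of the arrival log-density at $4$ is at most $M+\theta+1-0.9r\Lambda$. This is at most $-1$, because $\theta\le\lambda$ when $r=1$ and $\theta\le\lambda+\Lambda$ always. So after Stage 2,
$$\mathbb P_u(X>4+t)\le\mathrm e^{-t}.\tag{9}$$

*Proof of (I1).* Up to the end of Stage 1, $\mathcal D_u$ stochastically dominates $\mu$, so $\mathbb P_u(X<-M)\le0.1$. Its mean lies in $[-M,3]$. If $s$ is its standard deviation, then (F1) and (F2) give
$$1/\mathrm e\le\mathbb P_u(X\le\mathbb E_uX)\le0.1+(M+3)/s .$$
Thus $s\le4(M+3)$. By (F4), Stage 2 multiplies the second moment by at most $2\mathrm e$. In Stage 3 the second moment of the negative part cannot increase, and (9) controls the positive part. In Stages 4 and 5, both (8) and (9) apply. None of these moment bounds depends on $C_0$, so (I1) holds for a suitable $C_0$.

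*Proof of (I2).* Suppose a round of Stage 4 starts at $u$. Then $\theta=\lambda$, and the steep anchors so far are $a_0\ge\dots\ge a_k$. Under $\mathcal D_u$, the variable $V=\lambda(X-a_k)$ has density proportional to
$$h(t)=\mathrm e^{t+\psi(t)}\prod_{i=0}^k\sigma\bigl(-M(t-t_i)\bigr).$$
Here $t_i=\lambda(a_i-a_k)\ge0$, with $t_k=0$, and
$$\psi(t)=(\ell-\rho)(a_k+t/\lambda)-(\ell-\rho)(a_k).$$
The function $\psi$ is concave and vanishes at $0$. By (6), it is $(M+1)/\lambda$-Lipschitz on $[-\lambda,\lambda]$. Concavity then gives $\psi(t)\le|t|/2$ everywhere, so
$$h(t)\le\mathrm e^{t+|t|/2}\sigma(-Mt)\le\mathrm e^{-|t|/2}.$$
For $t<0$, the product in $h$ is at least $1-(N+1)\mathrm e^{-M|t|}$. For $t>0$, it is at most $\mathrm e^{-Mt}$.

These estimates depend only on $M$. By dominated convergence, as $M\to\infty$,
$$\int(1+|t|)\,\bigl|h(t)-\mathrm e^t\mathbf 1_{\{t<0\}}\bigr|\,dt\longrightarrow0,$$
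uniformly in $f$ and $k$. Thus $\mathbb E_uV\to-1$, and for large $M$ the new anchor $a_{k+1}=a_k+\mathbb E_uV/\lambda$ lies in $[a_k-2/\lambda,a_k]$. The fraction passed by the new gate is
$$\mathbb E_u\,\sigma\bigl(M(V-\mathbb E_uV)\bigr)\longrightarrow\int_{-1}^0\mathrm e^t\,dt=1-1/\mathrm e>0.6 .$$
This proves (I2).

**Step 3: the endpoint is heavy on $J$.** For a flat gate, Jensen's inequality, (2) and (I1) give
$$\log(2\pi_j)\ge-s_j^2C_0^2M^2/8.$$
By (5), these lower bounds sum to at least $-1$. The gate of Stage 2 contributes at least $-1$ to (1), by (F4). Together with (I2), this yields
$$H_v\ge M^3\log1.2-2,\qquad H_u\le H_v+1\quad\text{for every node }u\text{ in Stage 4}.\tag{10}$$

At $v$ we have $\theta=2M$. By (9) and the upper bound in (7),
$$(1-1/\mathrm e)\,\mathrm e^{H_v}\le\int_{x\le5}f\,\mathrm e^{G_v}\le\mathrm e^{A_v+10M}.$$
So $A_v\ge H_v-10M-1$, and (7) gives
$$G_v\ge H_v-3M^2\qquad\text{on }J.\tag{11}$$
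In particular, $G_v\ge1$ on $J$.

**Step 4: comparison with side nodes.** Let $v'$ be the side child of a path node $u$. Then $G_{v'}\le G_u+\log2$. We distinguish three cases by the stage of the gate at $u$.

*Stages 1–3.* On $J$, a flat gate with slope $s>0$ and anchor $b$ adds at most $s(x-b)/2\le-sb/2$ to $G$. This is $O(sM)$, and by (8) it is negative once $\theta\ge2M$. The flat slopes used before that point sum to at most $4M+w$. The steep gate adds at most $\log2$. Hence $G_{v'}\le O(M^2)$ on $J$, which is less than $G_v$ by (10) and (11).

*Stage 4.* Some $x_0\in J$ has $f(x_0)\ge0.9/M$. By concavity, $\ell$ has slope at least $-M$ throughout $[x_0,5]$. So $f\ge\mathrm e^{-2M^2}$ on $[1,2]$. Since $\theta\ge\lambda$, (7) gives
$$\mathrm e^{H_u}\ge\int_1^2f\,\mathrm e^{G_u}\ge\exp(A_u+\lambda-1-2M^2).$$
By (7) and (10), it follows that on $J$
$$G_u\le A_u\le H_v-M^4+2M^2+2.$$
By (11), $G_{v'}<G_v$ on $J$.

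*Stage 5.* The slopes are negative, and the anchors are at least $1$ by (8). All scores of this stage are therefore positive on $J$. Hence $G_{v'}<G_u<G_v$ on $J$.

This proves (W1). By (8), $\mathbb E_vX\ge1$, which gives (W2). The bound on the anchors follows from (I1). ∎

### Proof of Theorem 4.4

After an affine change of coordinates, $X$ has mean zero and identity covariance. Put $M=\lfloor L^{1/20}\rfloor$ and $\eta=M^{-1/2}$. Taking $C$ large ensures that $M\ge n^{16}$ and that $M$ exceeds any given absolute constant.

Choose $R$ with $\mathbb P(|X|>R)=M^{-n}$. By (F2), $1/2\le\mathbb P(|X_1|\le R)\le2R$. By (F3), $R\le\sqrt n(1+n\log M)$. Hence
$$1/4\le R\le M^{1/8}.$$

**Choice of a direction.** The unit sphere has an $(\eta/R)$-net of size at most $(3R/\eta)^n\le M^n$. Whenever $|x|>R$, some net point $\omega$ satisfies $\omega^\top x\ge R-\eta$. So for some unit vector $\omega$, the variable $Y=\omega^\top X$ satisfies
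$$\mathbb P(Y\ge R-\eta)\ge M^{-2n}.$$
By (F3) in one dimension, $\mathbb P(Y>M)\le\mathrm e^{1-M}\le M^{-2n}/2$. The density $\varphi$ of $Y$ therefore satisfies $\varphi(y_*)\ge M^{-4n}$ at some $y_*\in[R-\eta,M]$.

Let $\beta=R-7\eta$. The interval $[\beta,\beta+5\eta]$ lies in $[\eta,y_*-\eta]$. By (F2) and concavity, the slopes of $\log\varphi$ on this interval lie between $-4n\log M/\eta$ and $\log8/\eta$. Thus the log-density of $Z=(Y-\beta)/\eta$ is finite and $M$-Lipschitz on $[0,5]$. The mean of $Z$ is $-\beta/\eta\in[-M,0]$.

**The exceptional set.** Since $2R/\eta\le M$, we have $Z\in[-M,0]$ unless $|X|>R$ or $X$ lies in the cap
$$\{x:|x|\le R,\ \omega^\top x>\beta\}.$$
Points of the cap satisfy $|x-R\omega|^2\le14R\eta\le(4M^{-3/16})^2$. By (F3) and $\sqrt n\le M^{1/32}$,
$$\mathbb P(Z\notin[-M,0])\le M^{-n}+2^{8n}n^{n/2}\bigl(8M^{-3/16}\bigr)^n\le M^{-n}+\bigl(2^{11}M^{-5/32}\bigr)^n\le M^{-n/8}.$$

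This is at most $0.1$, so Proposition 4.3 applies to $Z$. Its path has length at most $M^{20}\le L$. Lemma 4.2 gives a tree whose top-$K$ set is constant on $\{Z\in[-M,0]\}$. Its escape probability is at most $M^{-n/8}\le L^{-cn}$. ∎

### Proof of Theorem 4.5

We use two standard inequalities.

- A density on $\mathbb R$ proportional to $\mathrm e^{-y^2/2}$ times a log-concave function has variance at most $1$ [8].
- A $b$-Lipschitz function of a standard Gaussian vector falls more than $t$ below its mean with probability at most $\mathrm e^{-t^2/(2b^2)}$ [9, Chapter 5].

**Step 1: a block with positive expected gain.** Let $\xi\sim N(0,1)$. For large $M$, Proposition 4.3 applies to $\xi-M/2$. Write $g(\xi)$ for the resulting function $G_v$. Then $g\ge1$ on $|\xi|\le M/2$. By (2), $|g(\xi)|\le M^{25}(|\xi|+CM)$ everywhere. The Gaussian tail bound shows that
$$\kappa:=\mathbb E\,g(\xi)>0$$
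for large $M$. Fix one such $M$, and call this path the *block*. Its length and $\kappa$ are absolute constants. There is also an absolute constant $B$ such that $g$ is $B$-Lipschitz and the scores of the block satisfy $\sum_j|z_j(\xi)|\le B(1+|\xi|)$.

**Step 2: the path.** Let $R$ be a large even integer, and put $N=\lceil46R^2/\kappa\rceil$. We use $N+1$ coordinates $Y,X_1,\dots,X_N$ and three phases.

- **Phase I.** Apply gates of slope $1/R$ to $Y$ until its arrival mean is at least $R$.
- **Phase II.** Apply the block to each of $X_1,\dots,X_N$ in turn.
- **Phase III.** Apply $R^2/2$ gates of slope $-1/R$ to $Y$.

Each gate depends on one coordinate, so every arrival law is a product measure. Each copy of the block therefore has the anchors of Step 1. The arrival variance of $Y$ is always at most $1$.

Suppose that after $k$ gates of Phase I, at a node $u$, the arrival mean of $Y$ is still below $R$. The anchors $b_j$ so far lie in $[0,R)$. Chebyshev's inequality gives $\mathbb P_u(Y\le2R)\ge1/2$. Integrating by parts against the Gaussian density,
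$$R>\mathbb E_uY=\mathbb E_uG_u'(Y)=\frac1R\sum_{j=1}^k\mathbb E_u\,\sigma\Bigl(\frac{b_j-Y}R\Bigr)\ge\frac{k\,\sigma(-2)}{2R}.$$
Hence $k\le17R^2$, and Phase I has at most $18R^2$ gates.

Each gate of Phase III changes the mean of $Y$ by at most $1/R$. To see this, reweight the current law by $\sigma(z)^t$ for $0\le t\le1$. The derivative of the mean is $\operatorname{Cov}_t(Y,\log\sigma(z))$. Since $\log\sigma(z)$ is $1/R$-Lipschitz in $Y$, its absolute value is at most $\operatorname{Var}_t(Y)/R\le1/R$. All anchors of Phase III, and the final mean of $Y$, are thus at least $R/2$.

**Step 3: the good set.** Let $J\subset\mathbb R^{N+1}$ be the compact set on which $|Y|\le R/4$, all $|X_i|\le R$, and
$$\sum_{j>i}g(X_j)\ge\kappa(N-i)-\frac{R^2}{40}\qquad(0\le i\le N).$$
Each sum is a $B\sqrt N$-Lipschitz function of the Gaussian vector. Since $N=O(R^2)$, for large $R$ we obtain
$$\mathbb P(J^c)\le2\mathrm e^{-R^2/32}+2N\mathrm e^{-R^2/2}+N\exp\Bigl(-\frac{R^4}{3200B^2N}\Bigr)\le\mathrm e^{-cR^2}.$$

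**Step 4: the path wins on $J$.** On $J$, every score of Phase I has absolute value at most $5/4$. These absolute values sum to at most $23R^2$. Every score of Phase III is at least $1/4$, and $\log(2\sigma(1/4))>1/10$. So Phase III adds at least $R^2/20$ to $G_v$. Now consider a side node $v'$.

- If it branches off in Phase I, then $G_{v'}\le23R^2$, whereas
$$G_v\ge-23R^2+\kappa N-\frac{R^2}{40}+\frac{R^2}{20}>23R^2.$$
- If it branches off in the block on $X_i$, then for large $R$,
$$G_v-G_{v'}\ge-2B(1+R)-\frac{R^2}{40}+\frac{R^2}{20}>0.$$
- If it branches off in Phase III, then $G_{v'}<G_v$ because all scores of that phase are positive.

This proves (W1). Condition (W2) holds because $\mathbb E_vY\ge R/2>\max_JY$.

The path uses at most $C'R^2$ gates and at most $C'R^2$ coordinates, for an absolute constant $C'$. Choose the largest even $R$ with $C'R^2\le\min\{n,L\}$, and apply Lemma 4.2. ∎

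### Proof of Theorem 4.6

Fix an anchored tree and a $K$-set $S$, and let $\varepsilon=\mathbb P(\mathcal S_K(X)\ne S)$. Both bounds hold if $\varepsilon>1/12$, so assume $\varepsilon\le1/12$.

By (F4), each leaf has soft mass at most $(1-1/(2\mathrm e))^D\le E^{-0.293}$. The total soft mass of $S$ is therefore at most $2^{-0.043D}\le1/2$. The variable $\sum_{e\notin S}m_e(X)$ lies in $[0,1]$ and has mean at least $1/2$. It is thus at least $1/4$ with probability at least $1/3$. Hence the set
$$A=\Bigl\{x\in\operatorname{supp}\mu:\ \mathcal S_K(x)=S,\ \sum_{e\notin S}m_e(x)\ge\tfrac14\Bigr\}$$
has $\mu(A)\ge1/4$. On $A$, some leaf outside $S$ has mask at least $1/(4E)$, and so does every leaf in $S$.

Take the node $u$ from (3). It has a descendant in $S$, so $m_u\ge1/(4E)$ on $A$. Let $m_*\le1$ be the supremum of $m_u$ on the support of $\mu$. Apply (3), and then (F1) to the log-concave law $\mathcal D_u$:
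$$\varepsilon\,m_*\ge\mathbb E\bigl[m_u(X)\mathbf 1\{z_u(X)<0\}\bigr]\ge q_u/\mathrm e.\tag{12}$$
Since $q_u\ge\mu(A)/(4E)\ge1/(16E)$, we obtain $\varepsilon\ge1/(16\mathrm eE)\ge1/(44E)$.

Now let $\mu$ be uniform on a convex body $\Omega$, and let $x_*\in\Omega$ attain $m_*$. Put $t=1/D$. The set $A'=(1-t)x_*+tA$ lies in $\Omega$ and has measure at least $t^n/4$. The mask $m_u$ is log-concave, being a product of sigmoids of affine functions. So on $A'$,
$$m_u\ge m_*^{1-t}(4E)^{-t}\ge m_*(4E)^{-t}.$$
It follows that $q_u\ge m_*(4E)^{-t}t^n/4$. Since $(4E)^t\le2\cdot4^{1/24}$, inequality (12) yields
$$\varepsilon\ge\frac{D^{-n}}{8\mathrm e\cdot4^{1/24}}\ge\frac{D^{-n}}{24}.\qquad∎$$
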